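\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\def\eps{\varepsilon}
\def\la{\lambda}
\numberwithin{equation}{section}

\begin{document}

\title[Paths to stability with switching costs]{Paths to stability with switching costs: a sharp threshold under proportional imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-sided market with switching costs, an agent leaves a partner only for a utility gain exceeding $\eps$. A matching is $\eps$-stable if no two agents are willing to switch to each other. For uniformly random preferences and utilities $\la^{-1}\log(1/z)$, Pittel and Rudov showed that the expected number of $\eps$-stable matchings is super-polynomial once $\eps\la\gg n^{-1}\log n$. We ask whether this abundance helps the agents to find such a matching by themselves. The market has $n$ firms and $n+k$ workers, it starts from the empty matching, and at each step a uniformly random blocking pair is matched. For $k=\Theta(n)$ we prove that this process has a sharp threshold at the far larger cost $\eps\la=\log\log n+O(\log\log\log n)$. With high probability, it needs at least $\exp(n^{1-o(1)})$ steps below the threshold, and $O(n\log n/\log\log n)$ steps above it. For every $k=O(n)$, the balanced market included, the same lower bound holds up to $\eps\la=\frac18\log\log n$.
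\end{abstract}

\section{Introduction and main results}

Consider a market with $n$ firms and $N=n+k$ workers, $k\ge0$. Preferences come from two $n\times N$ matrices $\{X_{i,j}\}$, $\{Y_{i,j}\}$ with independent $[0,1]$-uniform entries. As in Pittel and Rudov \cite{PR}, worker $j$ has utility $\la^{-1}\log(1/X_{i,j})$ for firm $i$, and firm $i$ has utility $\la^{-1}\log(1/Y_{i,j})$ for worker $j$. A matched agent switches only for a gain above $\eps$, while a single agent accepts anybody.

Put $\theta=\eps\la\ge0$ and $q=e^{-\theta}$. For a matching $M$, possibly partial, define the \emph{thresholds}
\[
a_i=\begin{cases}qX_{i,M(i)},&i\text{ matched},\\1,&i\text{ single},\end{cases}
\qquad
b_j=\begin{cases}qY_{M(j),j},&j\text{ matched},\\1,&j\text{ single}.\end{cases}
\]
A pair $(i,j)$ \emph{blocks} $M$ if $X_{i,j}<a_i$ and $Y_{i,j}<b_j$. A matching with no blocking pair covers all the firms, and these are exactly the $\eps$-stable matchings of \cite{PR}. The theorem of that paper says that, uniformly in $k$, their expected number is polynomial for $\theta=O(n^{-1}\log n)$ and super-polynomial for $\theta\gg n^{-1}\log n$.

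A switching cost enlarges the set of resting points of the market, and it also discourages moves. So one may hope to strengthen that theorem, and show that past the explosion the market comes to rest quickly. To make this precise, let $M_0$ be the empty matching. Given $M_t$, choose a blocking pair uniformly at random and match it, leaving the former partners single. This gives $M_{t+1}$. Let $T\le\infty$ be the first $t$ for which $M_t$ is $\eps$-stable. How large must $\theta$ be for $T$ to be polynomial?

For $\eps=0$ this process is classical. Knuth \cite{Knu} observed that satisfying blocking pairs one at a time may lead to a cycle, and Roth and Vande Vate \cite{RV} proved that the random process nevertheless stops almost surely. Ackermann, Goldberg, Mirrokni, R\"oglin and V\"ocking \cite{AGMRV} constructed markets where it takes exponential time. Rudov \cite{Rud} proved exponential lower bounds for a wide class of markets with a unique stable matching, and reported slow convergence in simulations with random preferences. Both papers also give polynomial bounds for specially structured preferences. We know of no earlier bound on $T$ in the model of \cite{PR} with $\eps>0$.

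A rough calculation suggests the answer for $k=\Theta(n)$. Call a step a \emph{raid} on a firm if it takes that firm's worker away. The raided firm starts again from a random worker. Each further hire divides its $X$-value by about $e^{1+\theta}$, so it makes about $\log n/(1+\theta)$ hires on the way back to the top of its list. If the values $Y_{M(j),j}$ were uniform, each hire would itself be a raid with probability of order $q$. One raid would then cause a number of new raids of order
\begin{equation}\label{heur}
\frac{e^{-\theta}\log n}{1+\theta},
\end{equation}
which crosses $1$ at $\theta\sim\log\log n$.

{\bf Note.} This calculation is only a guide. Workers with small $Y$-values are hard to raid, so the process selects for them, and this could extinguish the raids. Also, the preferences are drawn only once, and a long run uses the same entries again and again. The proofs have to deal with both effects.

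Our main result confirms the location of the threshold. We write whp for ``with probability tending to $1$ as $n\to\infty$'', the probability being over both the preferences and the steps.

\begin{theorem}\label{thm1}
Fix $K\ge1$, and let $n/K\le k\le Kn$.

{\bf(i)} If $\eps\la\le\log\log n-4\log\log\log n$, then whp $T\ge\exp(n^{1-o(1)})$. Moreover, whp each of the first $\exp(n^{1-o(1)})$ matchings has $n^{2-o(1)}$ blocking pairs.

{\bf(ii)} If $\eps\la\ge\log\log n+4\log\log\log n$, then whp $T=O\bigl(n+\frac{n\log n}{\eps\la}\bigr)$.
\end{theorem}

Without a lower bound on the imbalance we have the following.

\begin{theorem}\label{thm2}
Fix $K\ge1$, and let $0\le k\le Kn$.

{\bf(i)} If $\eps\la\le\frac18\log\log n$, then the conclusions of Theorem \ref{thm1}(i) hold.

{\bf(ii)} If $\eps\la-\log n\to\infty$, then whp $T=n+o(n)$.
\end{theorem}

Thus, for $k=O(n)$, the explosion at $\eps\la\asymp n^{-1}\log n$ does not bring fast convergence, and neither does any constant cost. Below the threshold the market does not even approach $\eps$-stability, since $n^{2-o(1)}$ of its $\Theta(n^2)$ pairs keep blocking. For $k=\Theta(n)$, the running time collapses when the agents insist on improving the rank of their partner by a factor $(\log n)^{1+o(1)}$.

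By Theorem \ref{thm1}(ii), the order $\log\log n$ in Theorem \ref{thm2}(i) is best possible for a statement that covers all $k=O(n)$. We do not locate the transition for $k=o(n)$, where the two parts of Theorem \ref{thm2} leave a gap.

\section{Proofs}

We first collect the tools, and then treat $k=O(n)$ and $k=\Theta(n)$ in turn. Throughout, $n$ is large, $\ell=\log\log n$, and the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $K$. We identify a step with its blocking pair, and write
\[
A=\sum_ia_i,\qquad B=\sum_jb_j\in[k,N],\qquad \Delta=10N\log N.
\]

\begin{lemma}\label{count}
Whp, simultaneously for all choices of intervals $I_i,J_j\subseteq[0,1]$, $i\in[n]$, $j\in[N]$, empty ones allowed,
\[
\tfrac12\bar E-\Delta\le\#\{(i,j):X_{i,j}\in I_i,\ Y_{i,j}\in J_j\}\le2\bar E+\Delta,
\]
where $\bar E=\sum_i|I_i|\cdot\sum_j|J_j|$. Also, whp at most $n^{3/4}$ pairs have $X_{i,j},Y_{i,j}\le n^{-2/3}$.
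\end{lemma}

\begin{proof}
For fixed intervals the count $E$ is a sum of independent indicators with mean $\bar E$. So $\E e^{E}\le e^{2\bar E}$ and $\E e^{-E}\le e^{-\bar E/2}$. Hence each of the events $E\ge2\bar E+9N\log N$ and $E\le\bar E/2-9N\log N$ has probability at most $N^{-9N}$. Take a union bound over the at most $(N^2+1)^{4N}$ choices of endpoints in $N^{-2}\mathbb Z$. Rounding arbitrary intervals outward or inward to this grid changes $\bar E$ by $O(1)$. The last claim follows from Markov's inequality.
\end{proof}

For the lower bounds we fix matrices with these properties, and we have $q\ge1/\log n$. Lemma \ref{count} applies to every matching, however it depends on the matrices, and all our counts of steps come from it. Set
\[
D=n\exp(-\log^{0.95}n),\qquad t_*=\exp\bigl(D/(4\log n)\bigr)=\exp(n^{1-o(1)}).
\]
Say that a function $G$ on matchings is \emph{pushed down} at $M$ if there are numbers $r_e,d_e\ge0$, indexed by the steps $e$ available at $M$, such that $e$ changes $G$ by at most $r_e-d_e$, and $\sum_ed_e\ge2\sum_er_e$. This property is preserved under sums of functions. Given a family $\mathcal G$ of functions, call $M$ \emph{confined} if $G(M)\le D$ for all $G\in\mathcal G$.

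\begin{lemma}\label{barrier}
Suppose that $|\mathcal G|\le n$ and that every confined matching has a blocking pair. Suppose that each $G\in\mathcal G$ has $G(M_0)\le0$, changes by at most $\log n$ in absolute value in a step, and is pushed down at every confined $M$ with $G(M)>0$. Then whp $M_t$ is confined for all $t\le t_*$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(2\log n)$. For $|z|\le\log n$ we have $e^{\gamma z}-1\le\frac23\gamma\max(z,2z)$. If $z\le r_e-d_e$, then $\max(z,2z)\le2r_e-d_e$. So $e^{\gamma G(M_t)}$ is a supermartingale as long as $M_t$ is confined and $G(M_t)>0$.

Start it when $G$ has just become positive, so that $G\le\log n$. Stop it when $G\le0$ or confinement fails. The probability that $G>D$ at that moment is at most $e^{1/2-\gamma D}$. The first failure of confinement ends such an excursion, for some $G$ and some starting time. So it occurs by time $t_*$ with probability at most $nt_*e^{1/2-\gamma D}=o(1)$.
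\end{proof}

\noindent{\bf Note.} This is the standard drift argument, cf.\ Hajek \cite{Haj}. The lower bounds in \cite{AGMRV,Rud} also rest on a biased walk. Here we use many functions at once, and the drift of each is guaranteed by the bounds on the others.

Both our families contain the following functions. Let $\xi$ be the power of $2$ in $(\frac12n^{-2/3},n^{-2/3}]$. Split $[0,1]$ into the classes $[0,\xi]$ and $(x/2,x]$, $x=2\xi,4\xi,\dots,1$, each labeled by its right endpoint. This splits the possible values of $(X_{i,j},Y_{i,j})$ into $O(\log^2n)$ \emph{cells} $(x,y)$. Let $n_{x,y}$ be the number of matched pairs in the cell $(x,y)$. Given $A_0,B_0=n^{1-o(1)}$, put
\[
x_*=\frac{qA_0}N,\qquad y_*=\frac{qB_0}N,\qquad G_{x,y}=n_{x,y}-16n\min\Bigl(\frac x{x_*},\frac y{y_*}\Bigr)-D.
\]
A confined matching then satisfies
\begin{equation}\label{occ}
n_{x,y}\le16n\min(x/x_*,\,y/y_*)+2D.
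\end{equation}

\begin{lemma}\label{cells}
If $A\ge A_0$, $B\ge B_0$ and $G_{x,y}>0$, then $G_{x,y}$ is pushed down.
\end{lemma}

\begin{proof}
At most $2nNxy+\Delta$ steps create a pair in the cell. Since $n_{x,y}>D>n^{3/4}$, the cell is not $(\xi,\xi)$. If $y>\xi$, the workers matched in the cell have thresholds at least $qy/2$. So at least $qyA_0n_{x,y}/4-\Delta$ steps break a pair in the cell.

Suppose that $y>\xi$, and that either $x/x_*\le y/y_*$ or $x=\xi$. Then $n_{x,y}\ge16nx/x_*+D/2$; for $x=\xi$ this holds because $n\xi/x_*=o(D)$. The number of breaking steps is therefore at least
\[
4nNxy+q\xi A_0D/8-\Delta\ge2(2nNxy+\Delta),
\]
as $q\xi A_0D=n^{4/3-o(1)}$. The other cases are symmetric, with firms in place of workers.
\end{proof}

The last tool serves the upper bounds. Given $x_1\in(0,1]$, put $\mu=qNx_1$. Call a pair \emph{top} if $X_{i,j}<x_1$, and \emph{hot} if $Y_{i,j}<q$. Every raid is along a hot pair. Let $H$ be the graph formed by the hot top pairs and the pairs with $X_{i,j}<qx_1$. Its edges are top pairs, and they appear independently with probability at most $2\mu/N$. The letter $\Gamma$ denotes a component of $H$ with at least one edge, and $|\Gamma|$ is its number of vertices.

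Consider any initial stretch of the process. For a worker $j$, let $g_j$ count the raids that hire $j$ along a pair outside $H$; for a firm $i$, put $g_i=0$. Let $L(v,v')$ be the number of times that agent $v'$ abandons agent $v$. Let $H(v,v')$ be the component of $v'$ in $H$ after the edge $vv'$, if present, is deleted.

\begin{lemma}\label{forest}
If $\mu\to0$, then whp $H$ is a forest, and $\E\sum_\Gamma|\Gamma|^2=O(\mu n)$. If $H$ is a forest, then

{\bf(a)} $L(v,v')\le\sum_{z\in H(v,v')}(1+g_z)$ whenever $vv'\in H$ or $v'$ is a worker;

{\bf(b)} at most $|\Gamma|\sum_{z\in\Gamma}(1+g_z)$ steps are along edges of $\Gamma$.
\end{lemma}

\begin{proof}
The expected number of cycles is at most $\sum_{t\ge2}(2\mu)^{2t}=o(1)$. The exploration of a component is dominated by a branching process with offspring law $\mathrm{Bin}(N,2\mu/N)$. By induction on generations, the number $Z$ of proper descendants of its root satisfies
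\begin{equation}\label{gw}
\E Z\le3\mu,\qquad \E e^Z\le e^{9\mu}.
\end{equation}
So $\E\sum_\Gamma|\Gamma|^2\le2N\cdot2\E Z=O(\mu n)$.

(a) Between two consecutive times when $v'$ abandons $v$, the agent $v'$ must itself be abandoned. Let $v''\ne v$ be the first to abandon it. If $v'$ is a firm, then $vv'$ is top, so $X_{v',v''}<qx_1$ and $v'v''\in H$. If $v'$ is a worker, then $v''$ hired it in a raid, so either $v'v''\in H$ or that raid is counted in $g_{v'}$. Hence
\[
L(v,v')\le1+g_{v'}+\sum_{v''\ne v:\ v'v''\in H}L(v',v''),
\]
and (a) follows by induction on the size of $H(v,v')$.

(b) Each of the $|\Gamma|-1$ edges $vv'$ is formed at most $1+L(v,v')+L(v',v)\le1+\sum_{z\in\Gamma}(1+g_z)$ times.
\end{proof}

\subsection{The case $k=O(n)$.}

\begin{lemma}\label{slow0}
If $\theta\le\ell/8$, then whp every $M_t$, $t\le t_*$, has at least $D$ single firms, and so at least $D^2$ blocking pairs.
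\end{lemma}

\begin{proof}
Take $A_0=D$ and $B_0=k+D$. For a pair $(i,j)$ write $u=X_{i,j}/x_*$, $v=Y_{i,j}/y_*$. Let $m$ be the number of single firms. Let $Q_z$ be the number of firms that are single or matched in a pair with $\max(u,v)>z$. Put $\zeta=c_1q^3$, with $c_1$ a small constant. The family $\mathcal G$ consists of the $G_{x,y}$ and the functions
\[
2D-m,\qquad 2\zeta n/z-Q_z\quad\bigl(z=1,2,4,\dots;\ z\le\zeta n/(4D)\bigr).
\]
All are negative at $M_0$ and have bounded increments. Let $M$ be confined. Then $m\ge D$ and $Q_z\ge\zeta n/z$. In particular $M$ has blocking pairs, $A\ge A_0$ and $B\ge B_0$, so Lemma \ref{cells} takes care of the $G_{x,y}$.

\medskip\noindent\textit{Steps between matched agents.} Let $\mathcal P$ be any set of at least $n/2$ pairs of $M$. Put
\[
\bar u=\frac1n\sum_{\mathcal P}u,\quad \bar v=\frac1n\sum_{\mathcal P}v,\quad w=\min(\bar u,\bar v),\quad W=\max(\bar u,\bar v).
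\]
At least $n/4$ pairs of $\mathcal P$ lie in the box $u\le8\bar u$, $v\le8\bar v$. Sum \eqref{occ} over the cells meeting this box. Those with $x=\xi$ or $y=\xi$ hold $O(D)$ pairs each, and the others have $x/x_*\le16\bar u$, $y/y_*\le16\bar v$. We get
\[
n/4\le Cnw\bigl(1+\log(W/w)\bigr)+O(D\log^2n).
\]
Since $1+\log s\le11s^{1/11}$ for $s\ge1$, this gives $w^{10}W\ge c$. So $W\ge c$ and $\bar u\bar v\ge c(1+W)^{0.9}$.

The thresholds of the firms and of the workers covered by $\mathcal P$ sum to $qx_*n\bar u$ and $qy_*n\bar v$ respectively. So the number of steps joining two such agents is at least
\begin{equation}\label{mm}
\tfrac12q^2x_*y_*n^2\bar u\bar v-\Delta\ge cq^4A_0B_0(1+W)^{0.9},
\end{equation}
with $c$ independent of $c_1$. Each of these steps breaks two pairs of $\mathcal P$ and creates only one pair.

\medskip\noindent\textit{The functions $2\zeta n/z-Q_z$.} Suppose that $Q_z<2\zeta n/z$. Let $\mathcal P$ consist of the $n-Q_z\ge n/2$ matched pairs with $\max(u,v)\le z$. The steps counted in \eqref{mm} increase $Q_z$. A step decreases $Q_z$, by one, only if the new pair has $\max(u,v)\le z$ and neither of its members is covered by $\mathcal P$. The number of such steps is at most
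\[
2Q_zzx_*\,(Q_z+k)\min(1,zy_*)+\Delta\le4\zeta nx_*(2\zeta ny_*+k)+\Delta\le9c_1q^4A_0B_0.
\]
For small $c_1$ this is less than half of \eqref{mm}, so the function is pushed down.

\medskip\noindent\textit{The function $2D-m$.} Suppose that $m<2D$, and take $\mathcal P=M$. For each of our $\Theta(\log^{0.95}n)$ values of $z$, there are $Q_z-m\ge\zeta n/(2z)$ matched pairs with $\max(u,v)>z$. Therefore
\[
4nW\ge2\sum_M\max(u,v)\ge\sum_zz(Q_z-m)\ge c\zeta n\log^{0.95}n.
\]
By \eqref{mm}, at least $cq^{6.7}(\log n)^{0.855}A_0B_0$ steps increase $m$. This is $\gg A_0B_0$, since $q\ge(\log n)^{-1/8}$ and $6.7/8<0.855$. Only the $m(m+k)\le4A_0B_0$ steps between two single agents decrease $m$. So this function is pushed down too, and Lemma \ref{barrier} applies.
\end{proof}

\begin{lemma}\label{fast0}
If $\theta-\log n\to\infty$, then whp $T=n+o(n)$.
\end{lemma}

\begin{proof}
Take $x_1=1$, so that $\mu=qN\to0$. Every step involving a matched agent is along an edge of $H$, and all $g_j$ vanish. By Lemma \ref{forest}, whp there are $o(n)$ such steps. Each of them lowers the size of the matching by at most one, and every other step raises it by one.
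\end{proof}

Lemmas \ref{slow0} and \ref{fast0} prove Theorem \ref{thm2}.

\subsection{The case $k=\Theta(n)$.} From now on $n/K\le k\le Kn$.

\begin{lemma}\label{slow1}
If $\theta\le\ell-4\log\ell$, then whp every $M_t$, $t\le t_*$, has $n^{2-o(1)}$ blocking pairs.
\end{lemma}

\begin{proof}
Here $q\ge\ell^4/\log n$ and $1+\theta\le\ell$. Choose $\Lambda\sim\ell^{-1/2}\log n$ so that $x_0=e^{-2\Lambda}$ is a power of $2$, and put
\[
V_0=n\ell^{-9/4},\qquad \eta=\log^{-4}n,\qquad\kappa=8N/k,\qquad A_0=qx_0n/2,\qquad B_0=k.
\]
Call a matched pair \emph{settled} if $X_{i,j}\le x_0$, and \emph{exposed} if in addition $Y_{i,j}>1/2$. Let $V$ be the number of exposed pairs, and let $\Phi=\sum_i(\Lambda+\log a_i)^+$. The family $\mathcal G$ consists of the $G_{x,y}$ and
\begin{align*}
G^*&=V+V_0e^{-\Phi/V_0}-2V_0,\\
G'_{x,y}&=n_{x,y}-\kappa y\,n_{x,1}-100\kappa V_0\qquad(\eta x_0\le x\le x_0,\ \ \eta\le y\le1/2).
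\end{align*}
The function $G^*$ captures the chain reaction behind \eqref{heur}, and the $G'_{x,y}$ limit the selection of workers with small $Y$-values. All these functions are negative at $M_0$ and have increments $O(\Lambda)=o(\log n)$.

Let $M$ be confined. Then $V\le3V_0$. So each of the $O(\ell^2)$ cells with $\eta x_0\le x\le x_0$ and $y\ge\eta$ holds $O(V_0)$ matched pairs. We have $x_*\ge cx_0/\log^2n$ and $y_*\ge c/\log n$. So, by \eqref{occ}, the cells with $x<\eta x_0$ or $y<\eta$ hold $O(n\eta\log^3n+D\log^2n)$ matched pairs in total. Thus only $o(n)$ pairs are settled, and $A\ge A_0$. It follows that $M$ has at least $A_0k/2-\Delta=n^{2-o(1)}$ blocking pairs, and that Lemma \ref{cells} applies. By Lemma \ref{barrier}, it remains to treat $G^*$ and $G'_{x,y}$.

\medskip\noindent\textit{The function $G^*$.} If $G^*>0$, then $V>V_0$. The workers of exposed pairs have thresholds at least $q/2$. So the number $R$ of steps that hire one of them satisfies
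\[
R\ge qAV_0/5,\qquad\text{whence}\qquad \Lambda R\ge c\ell^{5/4}An.
\]
Each such step breaks an exposed pair and raises the raided firm's term in $\Phi$ from $0$ to $\Lambda$.

In any step $(i,j)$, only the term of $i$ in $\Phi$ can fall, and it falls by at most $\theta+\min\bigl(\Lambda,\log(a_i/X_{i,j})\bigr)$. Apply Lemma \ref{count} to the intervals $[0,a_ie^{-s})$ and $[0,b_j)$. Summed over all the available steps, the falls are at most
\[
\theta(2AB+\Delta)+\int_0^\Lambda(2ABe^{-s}+\Delta)\,ds=O(\ell An)=o(\Lambda R).
\]
A step moves $\Phi$ by at most $\Lambda=o(V_0)$. So, by the mean value theorem, for the term $V_0e^{-\Phi/V_0}$ we may take
\begin{equation}\label{psi}
\sum_ed_e\ge\tfrac12e^{-\Phi/V_0}\Lambda R,\qquad \sum_er_e=o\bigl(e^{-\Phi/V_0}\Lambda R\bigr).
\end{equation}

If $\Phi\le V_0$, we account for $V$ by adding $1$ to every $r_e$. There are only $O(An)$ steps, so \eqref{psi} still holds. If $\Phi>V_0$, then $A\ge e^{-\Lambda}\Phi$ gives $R\ge qe^{-\Lambda}V_0^2/5$. On the other hand, at most $2nNe^{-2\Lambda}+\Delta=o(R)$ steps create an exposed pair, so $V$ is pushed down by itself. In both cases $G^*$ is pushed down.

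\medskip\noindent\textit{The functions $G'_{x,y}$.} If $G'_{x,y}>0$, then $n_{x,y}>100\kappa V_0$, while $n_{x,1}\le3V_0$. Let $F=\sum_i\bigl|(x/2,x]\cap[0,a_i)\bigr|$, and recall that at least $k$ workers are single. Summing over the available steps, and up to errors $O(\Delta)$, the numbers of pairs created and broken are as follows:
\[
\begin{array}{c|c|c}
\text{cell}&\text{created}&\text{broken}\\ \hline
(x,y)&\le FNy&\ge\frac14q(xB+yA)\,n_{x,y}\\
(x,1)&\ge Fk/4&\le2q(xB+A)\,n_{x,1}
\end{array}
\]
With $S=\kappa qy(xB+A)V_0=n^{2-o(1)}$, we obtain
\[
\sum_er_e\le FNy+6S+O(\Delta),\qquad\sum_ed_e\ge2FNy+25S-O(\Delta).
\]
So $G'_{x,y}$ is pushed down.
\end{proof}

We turn to the upper bound. For the rest of the paper $\theta\ge\ell+4\log\ell$. Put $h=\lceil\ell^{1/2}\log n\rceil$, and let $x_1$ be a power of $2$ with $\rho:=Nx_1=\Theta(\ell^2\log n)$. Since $\theta e^{-\theta}$ decreases for $\theta\ge1$,
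\begin{equation}\label{mu}
\mu=q\rho=O(\ell^{-2}),\qquad\mu\theta=O(\ell^{-1}).
\end{equation}

We run the process in continuous time. A pair $(i,j)$ is \emph{open} while $X_{i,j}<a_i$. Each pair has its own rate-one Poisson clock, which runs only while the pair is open. Each ring is an \emph{offer}, and it is accepted if $Y_{i,j}<b_j$. The accepted offers produce the chain $M_t$. A pair is \emph{tried} once an offer has been made along it.

Stop at the first time $\sigma\le\infty$ when some firm has suffered $h$ raids, or the total number of raids has reached $n$. All counts below refer to the period up to and including $\sigma$. Raids divide the history of a firm into at most $h$ \emph{spells}, during each of which its threshold only decreases. There are at most $2n$ spells in total. We will show that whp $\sigma=\infty$.

\begin{lemma}\label{offers}
There is a constant $C_0$ such that whp

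{\bf(a)} each firm tries fewer than $\log^3n$ pairs;

{\bf(b)} for every firm $i$ and every $x\in[x_1,1]$, the total time during which $a_i\ge x$ is at most $C_0h/(Nx)$;

{\bf(c)} at most $\mu n$ hot pairs are tried.
\end{lemma}

\begin{proof}
We use deferred decisions, as in \cite{Knu}. Reveal the set of $X$-values in each row, but hide the worker and the $Y$-value belonging to each of them until it is tried. Stop also if some firm has tried $\log^3n$ or more pairs. Given the past, a first offer goes to a uniformly random worker among those the firm has not tried. So it is accepted with probability at least $p=k/(2N)$, and it is hot with probability $q$.

By Chernoff's bound we may assume that each row has between $Nx/2$ and $2Nx$ values below $x$, for every power of two $x\in[x_1,1]$. Fix a firm $i$ and such an $x$. Let $z$ be the current number of its untried open values below $x$. A first offer below $x$ is uniform among these values. With probability at least $p/2$ it is among the lowest $\lceil z/2\rceil$ and is accepted, and then $z$ at least halves. This can happen only $O(\log(Nx))$ times in a spell. So, with probability at least $1-e^{-h}$, the firm tries $O(h\log(Nx))$ values below $x$. As $h\gg\log n$, we can take a union bound over $i$ and $x$. The case $x=1$ gives (a), and shows that whp the extra stop is not used.

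For $Nx\ge\rho$ we have $h\log(Nx)=o(Nx)$, so at least $Nx/4$ values below $x$ remain untried. As long as this is so and $a_i\ge x$, an offer below $x$ is accepted at rate at least $pNx/4$. After that, $a_i<x$ for the rest of the spell. There are at most $h$ spells, so a Poisson tail bound gives (b) for these $x$, with an additional failure probability at most $e^{-h}$ for each $i$ and $x$. Other $x$ follow by rounding down.

Finally, the halving argument over all the spells bounds the expected number of tried pairs by $O(n\log n)$. So the expected number of hot ones is $O(qn\log n)=o(\mu n)$, which gives (c).
\end{proof}

Part (b) lets us bound the offers by independent variables. For a non-top pair, let $\Pi_{i,j}$ be the number of rings of its clock in the first $C_0h/(NX_{i,j})$ units of that clock's own time. By (b), whp every such pair carries at most $\Pi_{i,j}$ offers. Put $w_{i,j}=(\Pi_{i,j}-1)^+$ for hot non-top pairs, and $w_{i,j}=0$ otherwise. These variables are independent for different pairs. The Poisson means are below $1$, so
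\begin{equation}\label{wmom}
\E e^{w_{i,j}}\le1+Cq\int_{x_1}^1\Bigl(\frac h{Nx}\Bigr)^2dx\le1+\frac{C\mu}N.
\end{equation}
Independence and the last bound persist, with a larger $C$, given $H$.

Put $x_2=h\log n/(qN)$. Let $\mathcal J_i$ be the set of workers $j$ such that $(i,j)$ is top, or else $X_{i,j}\le x_2$ and $\Pi_{i,j}\ge1$. Let $H_i$ be the union of the components of $H$ that meet $\mathcal J_i\cup\{i\}$. Finally, put $s=\rho+h\min(\theta,\log n)$. Then $s\le\log^3n$, and $\mu s=O(\log n)$ by \eqref{mu}.

\begin{lemma}\label{static}
Whp the following hold.

{\bf(a)} For every firm $i$, the graph $H_i$ has $O(s)$ vertices and $O(\log n)$ edges. Together with the pairs $(i,j)$, $j\in\mathcal J_i$, it contains at most one cycle.

{\bf(b)} For every firm $i$, we have $\sum_{j\in H_i}\sum_{i'}w_{i',j}=O(\log n)$.

{\bf(c)} Every agent belongs to $O(\log n)$ hot pairs that are top or have $\Pi_{i,j}\ge1$.
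\end{lemma}

\begin{proof}
It suffices to get a failure probability $o(1/n)$ for each agent.

(a) We have $\E|\mathcal J_i|\le\rho+C_0h\log(\min(x_2,1)/x_1)=O(s)$. By Chernoff's bound, $|\mathcal J_i|=O(s)$ and the $H$-degree of $i$ is $O(\log n)$. All the $H$-neighbors of $i$ lie in $\mathcal J_i$. Condition on row $i$ and its clocks, and explore $H-i$ from $\mathcal J_i$. By \eqref{gw}, the number of new vertices has exponential moment $e^{O(\mu s)}=n^{O(1)}$. So it is $O(\log n)$ with probability $1-O(n^{-2})$. Given the exploration forest, the probability of two further edges of $H-i$ among its $O(\log^3n)$ vertices is $O(n^{-2}\log^{12}n)$. This proves (a).

(b) The graph $H_i$ is determined by $H$ and by row $i$ with its clocks. Given these, \eqref{wmom} shows that the sum over $i'\ne i$ has exponential moment $e^{O(\mu s)}$. The sum of the whole row $i'=i$ has unconditional exponential moment $e^{O(\mu)}$. Apply Markov's inequality to both.

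(c) The count is a sum of independent indicators with mean at most $\mu+C_0qh\log N=O(\log n)$. Apply Chernoff's bound.
\end{proof}

\begin{lemma}\label{fast1}
Whp $\sigma=\infty$ and $T=O(n+\theta^{-1}n\log n)$.
\end{lemma}

\begin{proof}
Call the first offer along a hot non-top pair \emph{blind}. To analyze these offers, reveal in each row the unordered set of triples ($X$-value, $Y$-value, clock), and reveal the workers of all top pairs. This determines $H$. The worker of any other pair is revealed when the pair is tried. As long as at most $N/2$ workers are known in a row,
\begin{equation}\label{blind}
\Prob(\text{a blind offer from this row goes to }j\mid\text{the past})\le2/N
\end{equation}
for every $j$. For rows other than $i$, this remains true if row $i$ is fully revealed in advance.

We count only the first $\lfloor\mu n\rfloor$ blind offers made while at most $N/2$ workers are known in their row. Whp each row has $O(\rho)$ top pairs, so by Lemma \ref{offers}(a),(c), whp these are all the blind offers. Let $f_j$ be the number of them that go to $j$. A raid outside $H$ is along a hot non-top pair. So whp, for all $j$,
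\[
g_j\le\hat g_j:=f_j+\sum_iw_{i,j}.
\]
For firms put $\hat g_i=0$. The pathwise bounds below hold on the events of Lemmas \ref{forest}, \ref{offers} and \ref{static}; we do not condition on these events.

\medskip\noindent\textit{All raids.} By Lemma \ref{forest}(b), the total number of raids is at most
\[
\sum_j\hat g_j+\sum_\Gamma|\Gamma|\sum_{z\in\Gamma}(1+\hat g_z).
\]
By \eqref{wmom} and \eqref{blind}, $\E[\hat g_j\mid H]=O(\mu)$. So this expression has mean $O(\mu n)=o(n)$, and whp there are fewer than $n$ raids.

\medskip\noindent\textit{Raids on firm $i$ that take a worker of $\mathcal J_i$.} Their number is $\sum_{j\in\mathcal J_i}L(i,j)$. If $H(i,j)$ is a single vertex, then every raid taking $j$ from $i$ is outside $H$, and $L(i,j)\le g_j$. Together with Lemma \ref{forest}(a), this gives in all cases
\[
L(i,j)\le2\,\#\{\text{edges of }H(i,j)\}+\sum_{z\in H(i,j)}g_z.
\]
By the cycle bound in Lemma \ref{static}(a), each vertex or edge of $H_i$ lies in at most two of the trees $H(i,j)$, $j\in\mathcal J_i$. So, by Lemma \ref{static}(a),(b), the number of these raids is at most $O(\log n)+2\sum_{j\in H_i}f_j$.

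Firm $i$ itself makes $O(\log n)$ blind offers, by Lemma \ref{static}(c). By \eqref{blind} with row $i$ revealed, the number of blind offers from other firms into $H_i$ is dominated by a binomial variable with mean $O(\mu|H_i|)$. When $|H_i|=O(s)$, this variable is $O(\log n)$ with probability $1-O(n^{-2})$.

\medskip\noindent\textit{The remaining raids on firm $i$.} By \eqref{blind}, with probability $1-O(n^{-2})$ only $O(\log n)$ blind offers hit the current worker of $i$. Any other raid is along a hot pair that is top or already tried. By Lemma \ref{static}(c), such raids on $i$ occur at rate $O(\log n)$.

While $i$ holds a worker $j\notin\mathcal J_i$, we have $X_{i,j}>x_2$, and so $a_i>h\log n/N\ge x_1$. By Lemma \ref{offers}(b), this lasts for a total time at most $C_0/\log n$. Hence the process counting these raids has compensator $O(1)$, in the filtration where the matrices are known and the future rings are not. The probability that a counting process reaches $3\log n$ while its compensator is $O(1)$ is $O(n^{-2})$.

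\medskip
By a union bound, whp every firm suffers $O(\log n)<h$ raids. Since there are also fewer than $n$ raids in total, $\sigma=\infty$. Finally, whp all $X_{i,j}$ exceed $N^{-3}$. Each hire after the first in a spell multiplies the firm's $X$-value by less than $q$. So the process makes at most $2n(1+3\theta^{-1}\log N)$ steps.
\end{proof}

Lemmas \ref{slow1} and \ref{fast1} prove Theorem \ref{thm1}.

\end{document}
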